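# Bootstrapping under Independent Reading Errors: What a Noisy Corpus Is Worth

Claude

*Autonomous unpublished manuscript*

**Abstract**—Bootstrapping uses extracted knowledge to extract more, so one error can cause many. We determine how much recall must be given up to prevent this. In our model the seeds are correct, and each sentence supplies rules that compute the value of an item from those of a bounded number of others. Which items occur together is arbitrary. Each sentence is misread independently with probability at most $\eta<1/2$. Let $m$ be the number of rules, and let $k$ be the least integer with $(1-\eta)^k\le 1/2$. For fixed $\eta$ and $\delta$, we give a near-linear-time algorithm that, with probability at least $1-\delta$, makes no error. It outputs every item that error-free bootstrapping reaches with probability above $\delta$ from a random $\Theta(m^{-1/k}/\log m)$ fraction of the sentences. The exponent $1/k$ is optimal in the worst case, for every $\eta$ and among all algorithms. The loss is only polylogarithmic in two special cases with a common error rate: parity rules, and bounded-length lists whose order depends only on validity. For such lists, logarithmically many rounds suffice.

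**Index Terms**—Information extraction, semantic bootstrapping, semantic drift, provenance, method of approximations

## 1 Introduction

Many knowledge bases are built by iteration. Systems such as DIPRE [1], NELL [2], and Probase [3] start from seeds, use them to interpret some sentences, and use the results to interpret more. Errors are inherited along the way, a phenomenon known as *semantic drift* [4].

Wu, Li, Wang, and Zhu [5] asked whether such a procedure can come with guarantees. Under uniformity assumptions, they estimated the number of rounds of semantic bootstrapping and related its overall precision to that of the first two rounds. They left both the improvement of recall and the analysis of other bootstrapping procedures for future work. In their experiment, the precision of newly extracted pairs falls from 0.97 in the first round to 0.30 in the eleventh. The underlying question is whether deep iteration can be made safe, and at what cost in recall.

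The usual safeguard is to count supporting sentences, but a count does not measure evidence.

**Example 1 (Equal Counts, Unequal Evidence).**

1) One sentence yields an item $u$, and a thousand sentences derive $v$ from $u$.
2) A thousand rare items are each obtained from one sentence, and each yields $v$ through one more sentence.

In both cases $v$ has a thousand supporting sentences. In case 1), a single misreading ruins them all. In case 2), if misreadings are infrequent, $v$ is nearly certain although none of the rare items is. In a real corpus such structures overlap and nest to any depth.

We compare an algorithm that reads a noisy corpus with an *ideal* bootstrapper. The latter never misreads and may iterate without limit, but sees only a random fraction $p$ of the sentences. We ask for the largest $p$ at which its recall can be matched without error. We assume correct seeds, a bounded number of premises per rule, and independent misreadings of probability at most $\eta$. We assume nothing about which items occur together. With $k$ as in the abstract and all parameters except the corpus size fixed, the results are as follows.

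- For arbitrary rules that compute a value from their premises, $p=\Theta(m^{-1/k}/\log m)$ is achievable in near-linear time (Theorem 1). No algorithm achieves $p=2m^{-1/k}$ on all corpora (Theorem 2). Thus a noisy corpus of size $m$ is worth, in the worst case, a clean sample of size $m^{1-1/k}$, up to one logarithm. For $\eta=0.03$ this is $m^{22/23}$.
- An algorithm that builds only on items it has itself output cannot achieve $p=2m^{-1/2}$ on all corpora with failure probability below $\eta^2$ (Theorem 3).
- For parity rules with a common error rate, $p=\Omega(1/\log^3 m)$ is achievable in polynomial time (Theorem 4).
- Consider bounded-length lists over $n$ items, in which valid items come first, the order is otherwise random, and lists are garbled at a common rate. This models the sub-concept detection of [5]. Here $p=\Theta(1/\log n)$ is achievable in $O(\log n)$ rounds, and this rate is optimal in the worst case (Theorem 5).

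The main algorithm comes from circuit complexity. Bootstrapping is a monotone computation, and Razborov's method of approximations [6] simplifies a monotone computation by replacing many overlapping terms with their common core. We show that this replacement can be carried out on extracted *values*, as a majority vote.

## 2 Bootstrapping with Provenance

### 2.1 Problem Formulation

There is a finite set $V$ of *items*. Each item $v$ has an unknown true value $\sigma(v)$ in an arbitrary domain. The true values of some items, the *seeds*, are given.

The corpus $S$ is a finite set of sentences, each of which supplies one or more *rules*. A rule has a *frame*
$$u_1,\dots,u_j\to v,\qquad 0\le j\le r,$$
with *premises* $u_1,\dots,u_j$ and *head* $v$. It also has a *reading* $f$, a function that maps any values of the premises to a value of the head. The reading is *sound* if
$$f(\sigma(u_1),\dots,\sigma(u_j))=\sigma(v).$$
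Its behavior on other arguments is unrestricted. We take $r\ge1$, write $m$ for the number of rules, and assume that every item occurs in some rule.

**Example 2 (Rules).**

1) Items are candidate *isA* pairs, with values valid and invalid. A sentence may be read as saying that two neighbors in a list have the same value, or that two rival super-concepts give opposite values.
2) In syntactic bootstrapping, patterns and pairs are both items, and values are relation names. An occurrence of a pair in a pattern transfers a value in either direction.
3) A rule with several premises may use several known items to choose among the parses of a sentence.

**Assumption 1.** *The frames and $\sigma$ are fixed arbitrarily. Each sentence is then faulty with probability at most $\eta$, independently of the others. All readings of a non-faulty sentence are sound.*

We write $F$ for the set of faulty sentences. Their readings may be chosen by an adversary who knows $F$ and $\sigma$. An algorithm sees the seeds, frames, and readings, but not $F$.

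### 2.2 The Benchmark

For $\omega\subseteq S$, let $\mathrm{cl}(\omega)$ be the smallest set of items that contains the seeds and is closed under the frames of the sentences in $\omega$. This is what bootstrapping learns from $\omega$ when nothing is misread and no threshold is imposed. Let $\omega_p$ contain each sentence independently with probability $p$, and put
$$\pi_p(v)=\Pr[v\in \mathrm{cl}(\omega_p)].$$

**Definition 1.** An algorithm *achieves rate $p$ with error $\delta$* if, with probability at least $1-\delta$, every value it outputs is correct and it outputs a value for every $v$ with $\pi_p(v)>\delta$.

A larger rate is a stronger guarantee. The guarantee is item by item, so it covers the long tail. It also holds for any weighting of the items: on success, the expected weight that the ideal bootstrapper finds and the algorithm misses is at most $\delta$ times the total weight.

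### 2.3 The Algorithm

Algorithm 1 stores *records* $(v,D,a)$. The set $D\subseteq S$ is the *support*, and the record means: if no sentence in $D$ is faulty, then $\sigma(v)=a$. A *combination* is a rule together with one stored record for each premise. Records are never deleted. Combinations, and the sets $C$ in line 8, are tried in an order that ignores values.

**Algorithm 1. Bootstrapping with Provenance**

Input: the seeds; the rules; integers $k\ge2$ and $B\ge2$

1. Store $(v,\emptyset,\sigma(v))$ for each seed $v$.
2. **while** some combination is unprocessed **do**
3. &emsp;Take one, with sentence $s$, head $v$, reading $f$, and records $(u_l,D_l,a_l)$, $1\le l\le j$.
4. &emsp;$U\leftarrow\{s\}\cup D_1\cup\dots\cup D_j$.
5. &emsp;**if** $|U|<k$ **then** *Offer*$(v,U,f(a_1,\dots,a_j))$ **else** discard the combination.
6. **return** all $(v,a)$ such that $(v,\emptyset,a)$ is stored.

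Procedure *Offer*$(v,D,a)$:

7. **if** some stored support of $v$ is contained in $D$ **then return**.
8. **if** for some $C\subsetneq D$, exactly $B^{|D|-|C|}$ records of $v$ have a support of size $|D|$ that contains $C$
9. &emsp;**then** let $a'$ be a most frequent value among these records, and call *Offer*$(v,C,a')$
10. &emsp;**else** store $(v,D,a)$.

In case 1) of Example 1, line 9 shrinks the support of $v$ to the one critical sentence and no further. In case 2), with $k\ge3$ and more than $B^2$ rare items, it shrinks the support to the empty set.

## 3 Efficiency

In this section we show that few records are ever stored. The same fact drives the analyses of precision and recall.

### 3.1 A Basic Property of *Offer*

**Lemma 1.**

*(a) For every item $v$, set $C\subseteq S$, and $i\ge0$, at most $B^i$ records of $v$ have a support of size $|C|+i$ that contains $C$.*

*(b) After a call Offer$(v,D,a)$, some stored support of $v$ is contained in $D$.*

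*(c) The supports that are offered, stored, and discarded do not depend on the readings.*

**Proof.** Storing $D$ increases the count in (a) only when $C\subseteq D$ and $i=|D|-|C|$. For $C=D$ this count was zero, by line 7. For $C\subsetneq D$ it was below $B^i$, by induction and line 8. Part (b) follows by induction on $|D|$. Part (c) holds because no test in the algorithm involves a value. □

An execution of line 9 is a *vote*, identified by the triple $(v,C,i)$ with $i=|D|-|C|$. Its *voters* are the $B^i$ records consulted. By Lemma 1(a), a repeated vote has the same voters. The *petals* of the vote are the voters' supports with $C$ removed. They all have size $i\le k-1$.

**Lemma 2.** *Each item has fewer than $B^k$ records, and there are at most $m(2B)^k$ distinct votes. In each vote, any set $Q\subseteq S$ is contained in at most a fraction $B^{-|Q|}$ of the petals.*

**Proof.** Taking $C=\emptyset$ in Lemma 1(a) gives at most $\sum_{i<k}B^i<B^k$ records per item. A vote is determined by a head $v$, one voter, and a subset of that voter's support, which gives the second bound. If $Q$ lies in some petal, it is disjoint from $C$. Lemma 1(a) applied to $C\cup Q$ then shows that at most $B^{i-|Q|}$ petals contain it. □

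### 3.2 The Running Time

**Lemma 3.** *Algorithm 1 can be run in $m\,B^{O(rk)}$ operations, counting the evaluation of a reading or a comparison of two values as one operation.*

**Proof.** By Lemma 2, each rule has at most $B^{rk}$ combinations. Each is queued once, when the last of its records is stored. It causes at most $k$ calls of *Offer*. A call examines fewer than $2^k$ subsets and fewer than $B^k$ records, so it costs $B^{O(k)}$ operations. □

The bound does not depend on the depth of the derivations.

## 4 Precision

We first show that all votes are likely to have a reliable majority, and then that this prevents every error. Call a vote *good* if more than half of its petals are disjoint from $F$.

**Lemma 4.** *Suppose $(1-\eta)^{k-1}\ge\frac12+\gamma$ with $\gamma>0$. Then all votes are good, except with probability at most*
$$m(2B)^k\exp(-2\gamma^2B/k). \tag{1}$$

**Proof.** By Lemma 1(c), the votes and their petals are fixed before $F$ is drawn. Fix a vote, and let $X$ be the fraction of its petals that avoid $F$. Petals have at most $k-1$ elements, so $\mathbb E X\ge\frac12+\gamma$.

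Let $w_s$ be the fraction of petals that contain $s$. Changing whether $s$ is faulty changes $X$ by at most $w_s$. Lemma 2 gives $w_s\le1/B$, and $\sum_s w_s\le k$. Hence $\sum_s w_s^2\le k/B$. The bounded differences inequality [7] yields
$$\Pr[X\le\mathbb EX-\gamma]\le\exp\Big(-2\gamma^2\big/\textstyle\sum_s w_s^2\Big)\le\exp(-2\gamma^2B/k).$$
A union bound over the votes finishes the proof. □

**Lemma 5.** *If all votes are good, every output value is correct.*

**Proof.** We show by induction over the execution that every offered or stored triple $(v,D,a)$ with $D\cap F=\emptyset$ has $a=\sigma(v)$. This holds for the seeds.

In line 5, suppose $U$ avoids $F$. Then every $D_l$ avoids $F$, so $a_l=\sigma(u_l)$. Also $s\notin F$, so $f$ is sound and the offered value is $\sigma(v)$.

In line 9, suppose $C$ avoids $F$. Since the vote is good, more than half of the voters have supports that avoid $F$. These voters carry the value $\sigma(v)$, so $a'=\sigma(v)$.

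Output records have empty support, so they are correct. □

**Remark 1.** A sentence may take part in any number of votes, at any depth. No independence between votes is needed.

## 5 Recall

Algorithm 1 can lose information only when it discards a combination. We show that the ideal bootstrapper is unlikely to see all the sentences of any discarded combination. Throughout this section, records are those present at termination.

### 5.1 The Discarded Combinations

**Lemma 6.** *Let $pB\le1/2$. The probability that $\omega_p$ contains the set $U$ of some discarded combination is at most $m\,(2^{r^2+1}pB)^k$.*

**Proof.** Put $x=1/(2B)$. Fix an item $u$ and a set $W\subseteq S$. Group the supports $D$ of $u$ by $C=D\cap W$ and $i=|D\setminus W|$. Lemma 1(a) gives
$$\sum_D x^{|D\setminus W|}\le\sum_{C\subseteq W}\ \sum_{i\ge0}(Bx)^i=2^{|W|+1}. \tag{2}$$

Now fix a rule with sentence $s$ and $j\le r$ premises. For a combination of this rule, let $W_0=\{s\}$ and $W_l=W_{l-1}\cup D_l$. Then
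$$x^{|U|}\le\prod_{l=1}^j x^{|D_l\setminus W_{l-1}|},\qquad |W_{l-1}|+1\le 2+(l-1)(k-1)\le lk .$$
Sum over $D_j$, then over $D_{j-1}$, and so on, using (2) each time. The sum of $x^{|U|}$ over the combinations of the rule is at most $2^{kr(r+1)/2}\le2^{kr^2}$.

A discarded combination has $|U|\ge k$. Since $p\le x$,
$$\Pr[U\subseteq\omega_p]=p^{|U|}\le(2pB)^k\,x^{|U|}.$$
Summing over the combinations of all $m$ rules proves the lemma. □

**Lemma 7.** *Let $pB\le1/2$. Every item $v$ that Algorithm 1 does not output satisfies*
$$\pi_p(v)\le m\,(2^{r^2+1}pB)^k+2pB. \tag{3}$$

**Proof.** Suppose $\omega$ contains the set $U$ of no discarded combination. We claim that every item of $\mathrm{cl}(\omega)$ has a stored support contained in $\omega$.

The claim holds for the seeds. Consider a rule of a sentence in $\omega$ whose premises all have such supports. The corresponding combination was processed, and its set $U$ lies in $\omega$. It was therefore not discarded. By Lemma 1(b), the head has a stored support contained in $U$. The claim follows by induction.

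If $v$ is not output, all its supports are nonempty. By Lemma 1(a), the probability that $\omega_p$ contains one of them is at most $\sum_{i\ge1}(pB)^i\le2pB$. Adding the bound of Lemma 6 gives (3). □

### 5.2 Putting It Together

For $0<\eta<1/2$, define
$$k(\eta)=\min\{k:(1-\eta)^k\le 1/2\}.$$
Then $k(\eta)\ge2$, and $k(\eta)\sim(\ln2)/\eta$ as $\eta\to0$.

**Theorem 1.** *Fix $r\ge1$ and $0<\eta<1/2$, and let $k=k(\eta)$. For every $m$ and $0<\delta<1/2$ there is $B=O(\log(m/\delta))$ with the following property. On every corpus with $m$ rules satisfying Assumption 1, Algorithm 1 uses $mB^{O(rk)}$ operations and achieves rate*
$$p=\frac{\delta}{2^{r^2+2}\,B\,m^{1/k}} \tag{4}$$
*with error $\delta$.*

**Proof.** By the minimality of $k$, the constant $\gamma=(1-\eta)^{k-1}-\frac12$ is positive. Let $B\ge2$ be the least integer for which (1) is at most $\delta$. Since $k$ and $\gamma$ are fixed, $B=O(\log(m/\delta))$.

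By Lemmas 4 and 5, the output is correct with probability at least $1-\delta$. For $p$ as in (4), the right side of (3) is at most $(\delta/2)^k+\delta/4\le\delta$. So every item with $\pi_p(v)>\delta$ is output. Lemma 3 gives the running time. □

## 6 Optimality

### 6.1 The Exponent Cannot Be Improved

The next bound holds with unlimited computation and at most one premise per rule. It needs no collusion between faulty sentences.

**Theorem 2.** *Let $0<\eta<1/2$ and $k=k(\eta)$, and let $m\ge2^k$ be a multiple of $k$. No algorithm achieves rate $2m^{-1/k}$ with error $\delta<1/2$ on all corpora with $m$ rules satisfying Assumption 1. This holds even if $r=1$, the domains have at most $2k$ elements, and each sentence has one sound reading and one faulty reading, both fixed in advance.*

**Proof.** *The frames.* Take $m/k$ chains that share only their last item $t$. Each chain has private items $v_1,\dots,v_{k-1}$ and $k$ sentences, with frames
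$$\to v_1,\quad v_1\to v_2,\quad\dots,\quad v_{k-1}\to t .$$
For $p=2m^{-1/k}$,
$$\pi_p(t)=1-(1-p^k)^{m/k}\ge1-e^{-2^k/k}\ge1-e^{-2}>\delta. \tag{5}$$
So the algorithm must output $\sigma(t)$ with probability above $1/2$.

*The readings.* Let $\sigma(t)=b$ be a fair bit. For each chain, draw independent uniform permutations $\phi_1,\dots,\phi_{k-1}$ of $\mathbb Z_{2k}$, and set $\sigma(v_l)=\phi_l(0)$. Let $g:\mathbb Z_{2k}\to\{0,1\}$ be the indicator of $\{1,\dots,k\}$.

Make each sentence faulty with probability $1-2^{-1/k}\le\eta$. Let $\xi_l\in\{0,1\}$ indicate a fault in the $l$th sentence of the chain. The readings are
$$f_1=\phi_1(\xi_1),\qquad f_l(z)=\phi_l\big(\phi_{l-1}^{-1}(z)+\xi_l\big)\quad(1<l<k),$$
$$f_k(z)=b\oplus g\big(\phi_{k-1}^{-1}(z)+\xi_k\big).$$
The $l$th reading is sound when $\xi_l=0$.

*The readings reveal nothing about $b$.* Condition on $b$ and on the faults, and put
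$$\psi_l(z)=\phi_l(z+\xi_1+\dots+\xi_l),\qquad h(z)=b\oplus g(z+\xi_1+\dots+\xi_k).$$
The $\psi_l$ are independent uniform permutations, and
$$f_1=\psi_1(0),\qquad f_l=\psi_l\circ\psi_{l-1}^{-1},\qquad f_k=h\circ\psi_{k-1}^{-1}.$$

The function $h$ takes each of its two values $k$ times. Any other such function with the same value at $0$ equals $h\circ\tau$ for a permutation $\tau$ that fixes $0$. Replacing every $\psi_l$ by $\psi_l\circ\tau^{-1}$ preserves their joint law, leaves $f_1,\dots,f_{k-1}$ unchanged, and replaces $h$ by $h\circ\tau$ in $f_k$. Hence the law of the chain's readings depends only on $h(0)$.

Now $h(0)=b$ exactly when the chain has no fault, which has probability $1/2$. So, whatever $b$ is, the bits $h(0)$ of the different chains are independent and fair. The readings are therefore independent of $b$, and any algorithm outputs $b$ with probability at most $1/2$. By averaging, the same bound holds for some fixed choice of $b$ and the permutations. □

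### 6.2 Algorithms That Build on Their Own Output

Call an algorithm *grounded* if every non-seed item it outputs is the head of a rule whose premises it also outputs. The standard bootstrapping loop is grounded, whatever scoring function it uses.

**Theorem 3.** *Let $0<\eta<1/2$, and let $m\ge4$ be even. No grounded algorithm achieves rate $2m^{-1/2}$ with error $\delta<\eta^2$ on all corpora with $m$ rules satisfying Assumption 1.*

**Proof.** Take $m/2$ chains with frames $\to v_i$ and $v_i\to t$, and let all true values be independent fair bits. The two sentences of chain $i$ report $\sigma(v_i)$ and $\sigma(v_i)\oplus\sigma(t)$. Each report is flipped independently with probability $\eta$.

As in (5), success requires outputting $t$, and hence some $v_i$. Given all the readings and all the other true values, each value of $v_i$ has probability at least
$$\frac{\eta^2}{\eta^2+(1-\eta)^2}\ge\eta^2.$$
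The same lower bound then holds given only the readings and the algorithm's coins. So the algorithm succeeds with probability at most $1-\eta^2$. Averaging gives a fixed $\sigma$ for which this holds. □

Algorithm 1 avoids this barrier by reasoning through items that it never asserts. When $\eta<1-2^{-1/2}\approx0.29$, we have $k(\eta)\ge3$, and its rate is larger by a power of $m$.

## 7 Two Cases with Polylogarithmic Loss

In Theorem 2, faults along a chain never cancel. We now treat two cases in which they do.

### 7.1 Parity Rules

Suppose the values are bits and each sentence reports the sum modulo 2 of at most $r+1$ items. Each of its rules solves this equation for one of the items. The report is flipped exactly when the sentence is faulty.

We change one step of Algorithm 1. When $|U|<k$, line 5 offers the symmetric difference $\{s\}\triangle D_1\triangle\cdots\triangle D_j$ as the support. This is a subset of $U$, so Lemmas 1–3, 6, and 7 hold with the same proofs. Call a vote *even* if more than half of its petals contain an even number of faulty sentences.

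**Lemma 8.** *Suppose sentences are faulty independently with the same probability $\eta<1/2$, and put $\theta=1-2\eta$. If $q\ge2$ and $B\ge40qk/\theta^2$, a given vote fails to be even with probability at most $3^{-q}$.*

**Proof.** Let $\chi_s=-1$ if $s\in F$, and $\chi_s=1$ otherwise. The variables $\zeta_s=\chi_s/\theta-1$ are independent, have mean zero, and are bounded by $2/\theta$ in absolute value. Let $X$ be the average of $\prod_{s\in P}(1+\zeta_s)$ over the petals $P$. The petals have equal size, so the vote is even exactly when $X>0$.

Let $\nu(Q)$ be the fraction of petals that contain $Q$. Expanding the products and using Lemma 2 gives
$$X-1=\sum_{Q\ne\emptyset}\nu(Q)\prod_{s\in Q}\zeta_s,\qquad \sum_{|Q|=l}\nu(Q)^2\le B^{-l}\binom kl\le\Big(\frac kB\Big)^l .$$

The function $|X-1|^q$ is convex in each $\zeta_s$ separately. Its mean therefore does not decrease when we replace the $\zeta_s$, one at a time, by $(2/\theta)\varepsilon_s$ with independent uniform signs $\varepsilon_s$. Bonami's inequality [8] states that, for $q\ge 2$,
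$$\Big\|\sum_Q c_Q\prod_{s\in Q}\varepsilon_s\Big\|_q^2\le\sum_Q(q-1)^{|Q|}c_Q^2 .$$
Hence
$$\|X-1\|_q^2\le\sum_{l\ge1}\Big(\frac{4qk}{\theta^2B}\Big)^l\le\frac19 .$$
Markov's inequality gives $\Pr[X\le0]\le3^{-q}$. □

**Theorem 4.** *Fix $r$, $\eta<1/2$, and $0<\delta<1/2$. Consider any corpus of $m$ parity rules whose sentences are faulty independently with common probability $\eta$. For $m$ sufficiently large, the modified algorithm runs in time $m^{O(r)}$ and achieves rate $\Omega(1/\log^3m)$ with error $\delta$.*

**Proof.** Take $k=\lceil\ln m/\ln\ln m\rceil$, $q=5\ln m$, and $B=\lceil40qk/\theta^2\rceil$. Then $(2B)^k=m^{2+o(1)}$. By Lemmas 2 and 8, all votes are even except with probability at most $m^{3+o(1)}\,3^{-q}\le\delta$.

On that event, every offered or stored triple satisfies
$$a=\sigma(v)+|D\cap F|\pmod 2 .$$
This holds for the seeds. Line 5 preserves it because fault parities add under symmetric difference. In line 9, a voter with petal $P$ has value $\sigma(v)+|C\cap F|+|P\cap F|$, so the majority value is $\sigma(v)+|C\cap F|$. Thus the output is correct.

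Lemma 7 gives the rate (4), now with $B=O(\log^2m)$ and $m^{1/k}\le\ln m$. Lemma 3 gives the running time. □

### 7.2 Ordered Lists

Sub-concept detection in [5] relies on position: in a list, the valid candidates tend to precede the invalid ones. We model this directly, with no readings.

There are $n\ge2$ items. Let $T$ be the set of valid items and $\sigma$ its indicator. The seeds form a nonempty subset of $T$.

**Assumption 2.** *Each sentence lists an arbitrary set of at most $L$ items. The lists are ordered independently. With probability $\eta$, a list is garbled and its order is uniform. Otherwise its valid items come first, and the order within each of the two groups is uniform. A number $\beta$ with $0<\beta\le1-\eta$ is known.*

Here the ideal bootstrapper learns all the valid items of a sampled list as soon as it knows one of them. This defines $\pi_p(v)$, which is zero outside $T$. It finds at least as much as the boundary rule on ungarbled text, which extracts the items listed before an item already known to be valid.

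Let $G$ be the electrical network with one unit resistor for each list and each pair of items in that list. Orient the edges arbitrarily. For an edge $e$ from $u$ to $v$, let $y_e=1$ if $u$ precedes $v$ in the list, and $y_e=-1$ otherwise. Then
$$\mathbb E\,y_e=(1-\eta)(\sigma(u)-\sigma(v)). \tag{6}$$
For a partition $\mathcal P$, let $G/\mathcal P$ be the network in which each class is contracted to a vertex. Put
$$\rho=\lceil8\ln n\rceil,\qquad \kappa=4L^2\beta^{-2}\ln(\rho n^2/\delta).$$

**Algorithm 2. Bootstrapping by Contraction**

1. Let $\mathcal P$ consist of the seed class and singletons.
2. **repeat** $\rho$ times
3. &emsp;**foreach** pair of classes at effective resistance at most $1/\kappa$ in $G/\mathcal P$ **do**
4. &emsp;&emsp;Let $I$ be the unit current flow between them, and let $Z=\sum_eI_ey_e$.
5. &emsp;&emsp;Link the two classes if $|Z|<\beta/2$.
6. &emsp;Merge each connected group of linked classes.
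7. **return** the seed class as valid.

The *reference run* is the run in which line 5 links two classes exactly when they have the same true value. It does not depend on the orders of the lists. We use standard facts about electrical networks [9].

**Lemma 9.** *With probability at least $1-\delta$, Algorithm 2 follows the reference run.*

**Proof.** Consider a test of the reference run, between classes $A$ and $A'$. The function $\sigma$ is constant on classes. So (6) and conservation of flow give $\mathbb EZ=(1-\eta)(\sigma(A)-\sigma(A'))$.

Different lists contribute independently to $Z$. List $s$ contributes at most $b_s=\sum_{e\in s}|I_e|$ in absolute value. The energy $\sum_eI_e^2$ equals the effective resistance, so Cauchy–Schwarz gives $\sum_sb_s^2\le L^2/(2\kappa)$. By Hoeffding's inequality,
$$\Pr\big[|Z-\mathbb EZ|\ge\beta/2\big]\le2\exp\Big(-\frac{\beta^2\kappa}{4L^2}\Big)=\frac{2\delta}{\rho n^2}.$$
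There are at most $\rho n^2/2$ tests. If none deviates by $\beta/2$ or more, the two runs agree by induction. □

**Lemma 10.** *Let $p=\delta/(4\kappa)$. Every item that the reference run does not output has $\pi_p(v)\le\delta$.*

**Proof.** *An auxiliary process.* Let $G_T$ be the network induced on $T$. We maintain a partition $\mathcal Q$ of $T$ whose classes are *live* or *dead*, and a network $H$ on the live classes. Write $c(a,b)$ for the conductances of $H$, and put $d(a)=\sum_{b\ne a}c(a,b)$.

Initially $\mathcal Q$ consists of the seed class and singletons, all live, and $H=G_T/\mathcal Q$. There are two operations.

- *Merge* some live classes, adding conductances and dropping loops.
- *Kill* a live non-seed class $z$ with $d(z)\le4\kappa$. This deletes $z$ from $H$ and adds $c(a,z)c(z,b)/d(z)$ to each $c(a,b)$. Nothing is added if $d(z)=0$.

Both operations preserve the following property: the energy of a potential on $H$ is the least energy of its extensions to $G_T/\mathcal Q$. So the two networks have the same effective resistances $R(a,b)$ between live classes. Killing a class does not increase any remaining $d(a)$.

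*Dead classes are rarely reached.* For distinct live classes $a,b$, let $w(a,b)$ be the sum of $p^{\text{length}}$ over the self-avoiding paths from $a$ to $b$ in $G_T/\mathcal Q$ whose interior vertices are dead. We claim that
$$w(a,b)\le p\,c(a,b). \tag{7}$$
This holds initially, and under a merge both sides add. When $z$ is killed, a counted path either avoids $z$ or splits at $z$. Since $p\,d(z)\le1$, the new $w(a,b)$ is at most
$$p\,c(a,b)+p^2c(a,z)c(z,b)\le p\Big(c(a,b)+\frac{c(a,z)c(z,b)}{d(z)}\Big).$$
This proves (7).

Now consider the moment just before $z$ is killed. If the ideal bootstrapper learns an item of $z$, then edges from sampled lists connect $z$ to the seed class. Take a shortest such path from $z$ to any other live class. Its interior is dead. Its edges come from distinct lists, because each list forms a clique. By (7), every $v\in z$ therefore has
$$\pi_p(v)\le\sum_bw(z,b)\le p\,d(z)\le\delta .$$

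*The process ends quickly.* Suppose there are $h\ge1$ live non-seed classes. Foster's theorem says that the sum of $c(a,b)R(a,b)$ over the edges equals the number of vertices minus the number of components. This is at most $h$. So at least $h/2$ live non-seed classes $a$ satisfy $\sum_bc(a,b)R(a,b)\le4$, where the sum is over neighbors. Each of them either has $d(a)\le4\kappa$ or has a neighbor at resistance at most $1/\kappa$.

One *step* of the process is as follows. If at least $h/4$ live non-seed classes have $d(a)\le4\kappa$, kill them. Otherwise at least $h/4$ have such a neighbor; merge all pairs of live classes at resistance at most $1/\kappa$, transitively. In either case $h$ drops by at least $h/8$. After $\rho$ steps only the seed class is live.

*Comparison with the reference run.* We show by induction that, after $i$ steps, every class of $\mathcal Q$ lies within a class of the partition $\mathcal P$ reached after $i$ rounds. If this holds for $i$, then $G/\mathcal P$ arises from $G_T/\mathcal Q$ by adding vertices and edges and by identifying vertices. These changes do not increase resistances. So any pair merged in the next step is already together in $\mathcal P$ or is linked in the next round.

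It follows that a valid item outside the output lies in a dead class, which proves the lemma. □

**Theorem 5.** *Under Assumption 2, for $0<\delta<1/2$, Algorithm 2 ends after $\lceil8\ln n\rceil$ polynomial-time rounds and achieves rate*
$$p=\frac{\delta\beta^2}{16L^2\ln(\rho n^2/\delta)}$$
*with error $\delta$. For fixed $0<\eta<1$ and $\delta$, no algorithm achieves a rate $p$ with $p\log n\to\infty$ on all such corpora, even if $L=2$.*

**Proof.** The first statement follows from Lemmas 9 and 10.

For the second, take one seed and $n-1$ other items whose values are independent fair bits. Let each of them share $d=\lfloor\ln n/(2\ln(1/\eta))\rfloor$ two-item lists with the seed. If $p\ge1/d$, every valid item has $\pi_p(v)\ge1-1/e$. Success then requires outputting exactly $T$.

The orders of an item's $d$ lists are uniform if the item is valid. If it is invalid, their law is pointwise at least $\eta^d$ times the uniform law. So the best guess for one item errs with probability at least $\eta^d/2\ge n^{-1/2}/2$. The items are independent, so the success probability is at most $(1-n^{-1/2}/2)^{n-1}$, which tends to zero. □

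## 8 Discussion and Critiques

First, independence is assumed *given the frames*. A sentence that the extractor is bound to misread violates Assumption 1, and duplicate sentences must be removed. Rules that abstain on some values of their premises are outside Theorem 1. Section 7.2 treats the boundary rule separately, and Assumption 2 there excludes a systematic tendency to list familiar items first.

Second, the lower bounds concern the worst corpus. If the frames are drawn independently from some distribution, the positive results apply after conditioning on them. We do not claim that the exponent $1/k$ is optimal within that smaller class.

Third, the results are asymptotic, and we report no experiments. The exponent of the logarithm in the running time of Theorem 1 grows with $rk$. One may use any smaller $k\ge2$ to trade recall for speed. A round of Algorithm 2 solves linear systems, so it costs more than a scan of the corpus. Our guarantees concern these new algorithms and not the algorithm of [5].

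Finally, it remains open whether arbitrary rules admit an efficient algorithm with subpolynomial loss when faulty readings are uniformly random.

## 9 Related Work

The analysis in [5] motivated this paper. Other guarantees for iterative learning assume conditional independence of two views [10] or expansion of the data distribution [11], [12]. Analyses of the Yarowsky algorithm identify objectives that it optimizes [13]. Kuželka et al. [14] limit the propagation of errors in relational inference through bounded inference and voting. Brandenberger et al. [15] study the elimination of errors in randomly growing bodies of knowledge with local checks. We know of no earlier result that determines the worst-case loss relative to error-free bootstrapping for arbitrary systems of rules.

Labeling conclusions with their supports is due to work on truth maintenance [16] and database provenance [17]. Voting over disjoint routes, and impossibility proofs built from parallel routes, are classical in reliable communication [18].

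The closest technique is the method of approximations [6], [19]. Lines 5 and 8 of Algorithm 1 are its truncation and plucking steps, and Lemma 7 follows its way of accounting for errors. The cap in Lemma 1 is the spread condition from work on sunflowers [20]. That method is used to prove circuit lower bounds. Our contribution is to attach values to the terms, so that plucking corrects errors, and to show that the resulting exponent is optimal.

For parity observations, percolation gives impossibility bounds on general graphs [21], [22]. In the other direction, good erasure performance of a linear code implies good performance under errors, for decoders that need not be efficient [23], [24]. Efficient recovery is known on grids [25], on random graphs by voting over paths [26], and on arbitrary hypergraphs of arity $j$ with roughly $n^{j/2}$ equations, where almost all equations are corrected [27]. Theorem 4 has no density or expansion hypothesis, and its guarantee holds for each item.

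Effective resistance governs the error of score estimation from comparisons [28]. Rounding well-determined differences and then conditioning on them is familiar from integer estimation [29]. Theorem 5 adds the comparison with percolation and the logarithmic bound on the number of rounds.

## 10 Conclusion

Under independent reading errors, bootstrapping with rules of bounded arity can run to any depth without drift. The worst-case price is a factor $m^{1/k(\eta)}$ in corpus size, up to one logarithm, and a near-linear-time algorithm attains it by voting over provenance. For parity rules and for randomly ordered lists with a common error rate, the price is polylogarithmic.

## References

[1] S. Brin, "Extracting patterns and relations from the world wide web," in *Proc. WebDB*, 1998.

[2] A. Carlson et al., "Toward an architecture for never-ending language learning," in *Proc. AAAI*, 2010.

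[3] W. Wu, H. Li, H. Wang, and K. Q. Zhu, "Probase: A probabilistic taxonomy for text understanding," in *Proc. SIGMOD*, 2012.

[4] J. R. Curran, T. Murphy, and B. Scholz, "Minimising semantic drift with mutual exclusion bootstrapping," in *Proc. PACLING*, 2007.

[5] W. Wu, H. Li, H. Wang, and K. Q. Zhu, "Semantic bootstrapping: A theoretical perspective," *IEEE Trans. Knowl. Data Eng.*, vol. 29, 2017.

[6] A. A. Razborov, "Lower bounds on the monotone complexity of some Boolean functions," *Dokl. Akad. Nauk SSSR*, vol. 281, 1985.

[7] C. McDiarmid, "On the method of bounded differences," in *Surveys in Combinatorics*, 1989.

[8] R. O'Donnell, *Analysis of Boolean Functions*, ch. 9. Cambridge Univ. Press, 2014.

[9] R. Lyons and Y. Peres, *Probability on Trees and Networks*. Cambridge Univ. Press, 2016.

[10] A. Blum and T. Mitchell, "Combining labeled and unlabeled data with co-training," in *Proc. COLT*, 1998.

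[11] M.-F. Balcan, A. Blum, and K. Yang, "Co-training and expansion: Towards bridging theory and practice," in *Proc. NIPS*, 2004.

[12] C. Wei, K. Shen, Y. Chen, and T. Ma, "Theoretical analysis of self-training with deep networks on unlabeled data," in *Proc. ICLR*, 2021.

[13] G. Haffari and A. Sarkar, "Analysis of semi-supervised learning with the Yarowsky algorithm," in *Proc. UAI*, 2007.

[14] O. Kuželka, Y. Wang, J. Davis, and S. Schockaert, "PAC-reasoning in relational domains," arXiv:1803.05768, 2018.

[15] A. Brandenberger, C. Marcussen, E. Mossel, and M. Sudan, "Errors are robustly tamed in cumulative knowledge processes," arXiv:2309.05638, 2023.

[16] J. de Kleer, "An assumption-based TMS," *Artif. Intell.*, vol. 28, 1986.

[17] P. Buneman, S. Khanna, and W.-C. Tan, "Why and where: A characterization of data provenance," in *Proc. ICDT*, 2001.

[18] D. Dolev, "The Byzantine generals strike again," *J. Algorithms*, vol. 3, 1982.

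[19] N. Alon and R. B. Boppana, "The monotone circuit complexity of Boolean functions," *Combinatorica*, vol. 7, 1987.

[20] R. Alweiss, S. Lovett, K. Wu, and J. Zhang, "Improved bounds for the sunflower lemma," *Ann. Math.*, vol. 194, 2021.

[21] E. Abbe and E. Boix, "An information-percolation bound for spin synchronization on general graphs," arXiv:1806.03227, 2018.

[22] Y. Polyanskiy and Y. Wu, "Application of information-percolation method to reconstruction problems on graphs," arXiv:1806.04195, 2018.

[23] J. Hązła, A. Samorodnitsky, and O. Sberlo, "On codes decoding a constant fraction of errors on the BSC," in *Proc. STOC*, 2021.

[24] "A sharp Bhattacharyya entropy inequality for binary linear codes," arXiv:2612.21208, 2026.

[25] A. Globerson, T. Roughgarden, D. Sontag, and C. Yildirim, "How hard is inference for structured prediction?" in *Proc. ICML*, 2015.

[26] M. Mitzenmacher and C. E. Tsourakakis, "Joint alignment from pairwise differences with a noisy oracle," arXiv:2003.06076, 2020.

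[27] V. Guruswami, J.-T. Hsieh, P. K. Kothari, and P. Manohar, "Efficient algorithms for semirandom planted CSPs at the refutation threshold," arXiv:2309.16897, 2023.

[28] J. M. Hendrickx, A. Olshevsky, and V. Saligrama, "Graph resistance and learning from pairwise comparisons," arXiv:1902.00141, 2019.

[29] P. J. G. Teunissen, "Success probability of integer GPS ambiguity rounding and bootstrapping," *J. Geodesy*, vol. 72, 1998.
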